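# LOWER BOUNDS FOR REGULARIZED DESCENT METHODS IN CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We study smooth convex problems on bounded sets in an infinite-dimensional Hilbert space, regularized by any fixed uniformly convex function with Lipschitz gradient. We show that descent methods based on the partially linearized subproblem cannot be accelerated. At condition number $\kappa$ they need $\kappa^{1-o(1)}$ subproblems per digit of accuracy, and their worst-case error in the initial problem after $N$ subproblems is at least $N^{-1-o(1)}$. Both exponents are exact. The bounds hold for all randomized methods with bounded queries that see the problem through the subproblem solutions and unlimited search in the subspace explored so far.

## 1. Introduction

Consider the problem

$$\min_{x\in D} f(x), \tag{1.1}$$

where $D$ is a closed convex set and $f$ is a convex function whose gradient has Lipschitz constant $L$. A stable way to solve it is to pass to the perturbed problems

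$$\min_{x\in D} f_\varepsilon(x),\qquad f_\varepsilon=f+\varepsilon\varphi, \tag{1.2}$$

with a uniformly convex function $\varphi$. Ali [1] obtained a strongly convergent method by solving (1.2) approximately for $\varepsilon\searrow0$. The inner algorithm, an instance of the cost approximation scheme [14], makes an Armijo search along $y^\varepsilon(x)-x$, where $y^\varepsilon(x)$ solves the auxiliary problem

$$\min_{y\in D}\ \langle\nabla f(x),y\rangle+\varepsilon\varphi(y). \tag{1.3}$$

The gradient is used only through (1.3). This is natural in the Banach space setting of [1], where (1.3) is what turns a functional into a direction.

For $\varphi=\frac12\|\cdot\|^2$, this algorithm needs at most about $\kappa=L/\varepsilon$ iterations, whereas accelerated projection methods need about $\sqrt\kappa$ [13]. Since (1.3) is then a projection too, one may hope to close the gap. The available means include better step sizes, momentum, minimization over all previous directions, continuation in $\varepsilon$, randomization, and another choice of $\varphi$.

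We prove that no combination of these means improves the exponent, as long as $\varphi$ is fixed before the problem and the queries are bounded. For the class of methods in Definition 2.1, the number of auxiliary problems per digit of accuracy is at least

$$\kappa\big/(\ln\kappa)^{O(\ln\ln\kappa)}.$$

The corresponding bound for (1.1) is $N^{-1}(\ln N)^{-O(\ln\ln N)}$. We also find the exact exponent for regularizers with a power modulus of convexity. Methods that receive the vector $\nabla f(x)$ itself, or solve (1.3) with other linear terms, are outside this class.

The iteration based on (1.3) is also called the generalized conditional gradient method. For its rates see [2, 6, 8], and for recent work on its acceleration see [4]. The classical lower bounds [12, 13] give only $\sqrt\kappa$ and $N^{-2}$. The bounds for linear minimization oracles on smooth problems [7, 9, 10, 15] concern $\varepsilon=0$. They use cost functions $\frac L2\|x-p\|^2$, which a single problem (1.3) with $\varphi=\frac12\|\cdot\|^2$ minimizes exactly. The result closest in spirit is that of Dragomir, Taylor, d'Aspremont, and Bolte [5], who excluded acceleration of Bregman methods under relative smoothness. Their functions are nearly nonsmooth, and their model does admit acceleration when $f$ is smooth and the kernel is strongly convex. Our bounds hold in this latter case.

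Three ideas are borrowed: ordering the pieces of a test problem by small offsets [12], combining a robust chain of subspaces with a random rotation [3, 17], and the almost radial behavior of Lipschitz functions on random subspaces [11]. The new ingredient is the recursion in Section 3, which squares the length of a chain while raising its cost per step by only a logarithmic factor.

## 2. Descent methods for regularized problems

Throughout, $E$ is an infinite-dimensional real Hilbert space, $B_R$ is the closed ball of radius $R$ about zero, $P_K$ is the projection onto $K$, and $a_+=\max\{a,0\}$. We denote by $\mathcal P(L,R)$ the class of problems (1.1) with the following properties.

- (A1) $D$ is closed and convex, and $0\in D\subset B_R$.
- (A2) $f:E\to\mathbb R$ is convex, and $\nabla f$ is $L$-Lipschitz.

The regularizer is subject to the same condition as in [1].

- (B1) $\nabla\varphi$ is $L_\varphi$-Lipschitz on $E$, and there is a continuous increasing function $\theta$ with $\theta(0)=0$ such that, for all $x,y\in E$ and $\lambda\in[0,1]$,
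$$\varphi(\lambda x+(1-\lambda)y)\le\lambda\varphi(x)+(1-\lambda)\varphi(y)-\lambda(1-\lambda)\theta(\|x-y\|)\|x-y\|.$$

Let $L_\varphi(R)$ be the least Lipschitz constant of $\nabla\varphi$ on $B_R$. We write $f^*$ for the optimal value in (1.1) and $x^\varepsilon$ for the solution of (1.2). We also allow $\varepsilon=0$ in (1.3), taking for $y^0(x)$ the solution of least norm.

**DEFINITION 2.1.** An *admissible $N$-step method* works as follows. For $k=0,\dots,N-1$, it selects $x^k\in E$ and $\varepsilon_k\ge0$. It then receives $y^k=y^{\varepsilon_k}(x^k)$, together with the restrictions of $f$ and $D$ to

$$\operatorname{span}\{x^0,y^0,\dots,x^k,y^k\}.$$

Finally it returns a point $x^N$. Each selection is a Borel function of the data received and of a random seed, the restrictions being encoded as a function and a set of coefficient vectors. The selections are bounded: there is a number $M$, depending on the method, such that always $\|x^k\|\le M$ and $\varepsilon_k\le M$.

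The method may depend on $\varphi$, $L$, $R$, $N$, and the target value of $\varepsilon$. Its points need not be feasible, and our estimates do not depend on $M$. Line searches and minimization over the explored subspace are free. In particular, the combined method of [1], started at zero and stopped after $N$ auxiliary problems, is admissible.

For comparison, we record what the plain iteration

$$x^{i+1}=x^i+\lambda_i(y^\varepsilon(x^i)-x^i),\qquad x^0=0, \tag{2.1}$$

achieves. Estimates of this type are known [6, 8]; we give a proof to cover the step rule of [1]. With $x=x^i$, $y=y^\varepsilon(x)$, $d=y-x$, and fixed $\alpha,\beta\in(0,1)$, that rule takes the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that

$$f_\varepsilon(x+\lambda d)\le f_\varepsilon(x)-\alpha\lambda h,\qquad h=\varepsilon\langle\nabla\varphi(y)-\nabla\varphi(x),d\rangle. \tag{2.2}$$

**PROPOSITION 2.2.** *Let (A1), (A2), and (B1) hold, with $\theta(t)/t$ nondecreasing. For $\varepsilon>0$ and $0<\rho\le R$, set*

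$$\Lambda=L+\varepsilon L_\varphi,\qquad \bar\kappa=\frac{\Lambda\rho}{\varepsilon\theta(\rho)}.$$

*Choose $\lambda_i$ by exact search on $[0,1]$ or, if $\theta$ is linear, by (2.2). Then after $O(\bar\kappa\ln(\bar\kappa R/\rho))$ iterations,*

$$f_\varepsilon(x^i)-f_\varepsilon(x^\varepsilon)\le\varepsilon\theta(\rho)\rho,\qquad\|x^i-x^\varepsilon\|\le\rho.$$

*The implied constant depends only on $\alpha$ and $\beta$.*

*Proof.* Put $\Delta=f_\varepsilon(x)-f_\varepsilon(x^\varepsilon)$ and $g=-\langle\nabla f_\varepsilon(x),d\rangle$. By [1, Propositions 2.2 and 3.4],

$$\Delta\ge\varepsilon\theta(\|x-x^\varepsilon\|)\|x-x^\varepsilon\|,\qquad g\ge h\ge2\varepsilon\theta(\|d\|)\|d\|.$$

So it suffices to prove the first assertion. Convexity of $f$ and the definition of $y$ give $f_\varepsilon(x^\varepsilon)\ge f(x)+\langle\nabla f(x),d\rangle+\varepsilon\varphi(y)$. Hence

$$\Delta\le g,\qquad f_\varepsilon(y)-f_\varepsilon(x^\varepsilon)\le L\|d\|^2/2. \tag{2.3}$$

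A step $\lambda$ decreases $f_\varepsilon$ by at least $\lambda g-\Lambda\lambda^2\|d\|^2/2$.

Suppose that $\Delta>\varepsilon\theta(\rho)\rho$. Considering the cases $\|d\|\le\rho$ and $\|d\|>\rho$, we obtain $g\ge\Lambda\|d\|^2/\bar\kappa$. Also $\bar\kappa\ge2$, since $2\theta(\rho)\le L_\varphi\rho$. Comparison with $\lambda=1/\bar\kappa$ shows that exact search gains at least $g/(2\bar\kappa)$.

Rule (2.2) accepts every $\lambda\le\lambda^*=2(1-\alpha)g/(\Lambda\|d\|^2)$, and such a step gains at least $\alpha\lambda g$. Thus $\lambda_i\ge\min\{1,\beta\lambda^*\}\ge2\beta(1-\alpha)/\bar\kappa$. If $\lambda_i>\lambda^*$ and $\theta$ is linear, the gain is at least $\alpha\lambda^*h\ge4\alpha(1-\alpha)g/\bar\kappa$. In all cases $\Delta$ is multiplied by at most $1-c/\bar\kappa$, with $c=c(\alpha,\beta)>0$.

Finally, $\Delta\le2\Lambda R^2/(1-\alpha)$ after the first iteration. This follows from the first inequality in (2.3) if $\lambda^*<1$, and from the second otherwise. □

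## 3. Construction of long chains

All spaces in this section are finite-dimensional and Euclidean. For a closed convex cone $K$,

$$\langle v,x\rangle\le\|P_Kv\|\,\|x\|\qquad\forall x\in K, \tag{3.1}$$

with equality on the ray $\mathbb R_+P_Kv$. We will use the following consequence. Suppose that a vector with a component $v$ is projected onto a closed convex set, in which the corresponding component $x$ is restricted only by $x\in K$ and by inequalities that remain valid when $\|x\|$ does not increase. Then this component of the projection lies in $\mathbb R_+P_Kv$. Indeed, replacing it by $\|x\|P_Kv/\|P_Kv\|$, or by zero if $P_Kv=0$, preserves feasibility and does not increase the distance.

**DEFINITION 3.1.** A *chain of length $m$ and cost $\Gamma$* consists of subspaces $X_0\subset\dots\subset X_m=X$, a closed convex cone $K\subset X$, and a continuous convex function $F:\mathbb R_+\times X\to\mathbb R_+$ such that each $F(s,\cdot)$ has a 1-Lipschitz gradient. With

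$$v(s,x)=-\nabla_xF(s,x),\qquad b(s,x)=\|P_Kv(s,x)\|,$$

we require the following for all $s\ge0$.

- (C1) $F(s,0)\le\Gamma s^2$ and $b(s,0)\le24s$.
- (C2) If $x\in X_{m-1}$, then $b(s,x)\ge s$ and
$$F(s+h,x)\le F(s,x)+\Gamma b(s,x)h+o(h)\qquad(h\searrow0).$$
- (C3) If $k<m$, $x\in X_k$, and $b(s,x)>0$, then $P_K$ maps a neighborhood of $v(s,x)$ into $X_{k+1}$.

Thus a projected gradient advances by one subspace at a time, and the residual $b$ stays at least $s$ until the last subspace is reached. The data

$$X_0=\{0\},\qquad X=K=\mathbb R,\qquad F(s,x)=\tfrac12(s-x)^2 \tag{3.2}$$

form a chain of length 1 and cost 1.

We will join $n\ge2$ copies of a chain. Each copy receives an extra scalar variable, and the initial residuals of the resulting blocks decrease slightly from one to the next. A new cone suppresses all blocks whose residual is not nearly the largest. An attempt to lower the residual of the current block through its scalar variable raises the parameter $s$ of its copy. The next block therefore stays hidden until this copy has been traversed.

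We begin with the cone. In $Z=\mathbb R\times(\mathbb R\times X)^n$, with points $z=(w,(t_j,x_j)_{j=1}^n)$, let

$$K'=\Big\{z\ \Big|\ t_j\ge0,\ x_j\in K,\ \sum_{j=1}^n\Big(\sqrt{nt_j^2+\|x_j\|^2}+\frac{\|x_j\|}n\Big)\le w\Big\}. \tag{3.3}$$

**LEMMA 3.2.** *Let $v=(v_0,(\sqrt n\,a_j,v_j)_j)\in Z$ and $P_{K'}v=(\hat w,(\hat t_j,\hat x_j)_j)$. Set $b_j=\|P_Kv_j\|$ and $\mu=\hat w-v_0$. Then $\mu\ge0$, and*

*(i) $\hat x_j\in\mathbb R_+P_Kv_j$, with $\hat x_j=0$ if $b_j\le\mu/n$;*

*(ii) $(\hat t_j,\hat x_j)=0$ if $(a_j)_+^2+b_j^2\le\mu^2$;*

*(iii) if $v_0=0$, then $\mu\le\|P_{K'}v\|\le\sqrt2\mu$, $\ \mu^2\le\max_j\big((a_j)_+^2+b_j^2\big)$, and*

$$\sqrt{(a_j)_+^2+b_j^2/4}\le\Big(1+\frac3{2n}\Big)\mu\qquad\forall j. \tag{3.4}$$

*Proof.* The last constraint in (3.3) satisfies the Slater condition, and stationarity in $w$ shows that its Lagrange multiplier is $\mu$. The inclusion in (i) follows from the observation after (3.1). The Lagrangian separates over the blocks, so $(\hat t_j,\|\hat x_j\|)$ minimizes

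$$\mu\sqrt{nt^2+\xi^2}+\tfrac12(t^2+\xi^2)-\sqrt n\,a_jt-(b_j-\mu/n)\xi$$

over $t,\xi\ge0$. The minimizer is unchanged if we replace $a_j$ by $a=(a_j)_+$, replace $b_j-\mu/n$ by $\tilde b=(b_j-\mu/n)_+$, and drop the sign constraints. It has $\xi=0$ when $\tilde b=0$. By the Cauchy–Schwarz inequality, it is zero exactly when $a^2+\tilde b^2\le\mu^2$. This proves (i) and (ii).

Let $v_0=0$, so that $\hat w=\mu$. The first assertion of (iii) follows from (3.3). If $\mu>0$, the last constraint is active and some block is nonzero, so (ii) gives the second assertion. For a nonzero block, set $\nu=\mu/\sqrt{nt^2+\xi^2}\ge1$. Stationarity reads $\sqrt n\,a=(1+n\nu)t$ and $\tilde b=(1+\nu)\xi$, whence

$$\mu^2=\Big(\frac{n\nu}{1+n\nu}\Big)^2a^2+\Big(\frac\nu{1+\nu}\Big)^2\tilde b^2\ge\Big(\frac n{n+1}\Big)^2\Big(a^2+\frac{\tilde b^2}4\Big).$$

The resulting inequality also holds for a zero block. Since $b_j\le\tilde b+\mu/n$, we obtain (3.4). □

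**PROPOSITION 3.3.** *If there is a chain of length $m$ and cost $\Gamma$, then for every $n\ge2$ there is a chain of length $nm$ and cost*

$$\Gamma'=256\,n\big(n+16\,\Gamma\ln(1+2\sqrt n)\big).$$

*Proof.* We use the cone $K'$. For $k=(i-1)m+l$ with $1\le i\le n$ and $0\le l<m$, let

$$Z_k=\{z\mid x_i\in X_l,\ (t_j,x_j)=0\text{ for }j>i\},$$

and let $Z_{nm}=Z$.

*Step 1: the function.* Set

$$\delta=n^{-1/2},\qquad c_j=(1+2/n)^{1-j},\qquad S=n+16\Gamma\ln(1+2\sqrt n),\qquad T=2nS,$$

$$\psi(\tau)=\delta\Big(\exp\frac{(\tau-n)_+}{16\Gamma}-1\Big),\qquad\Omega=\{(\tau,r)\mid\tau\ge0,\ \psi(\tau)\le r\le2\}.$$

Then $c_{n+1}\ge e^{-2}>1/8$. The set $\Omega\subset[0,S]\times[0,2]$ is compact and convex and contains zero. The right derivative of $\psi$ satisfies

$$0\le\psi'_+\le(\psi+\delta)/(16\Gamma). \tag{3.5}$$

Define

$$\Psi(s,z,\tau,r)=\frac T2\Big(s-\frac1T\sum_{j=1}^nc_j\tau_j\Big)^2+\sum_{j=1}^n\Big[\frac12(t_j-\delta\tau_j)^2+F(r_j,x_j)\Big],$$

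$$G(s,z)=\min\{\Psi(s,z,\tau,r)\mid(\tau_j,r_j)\in s\Omega,\ j=1,\dots,n\}.$$

The function $G$ is nonnegative and continuous. It is convex, being a partial minimum of a convex function over a convex set.

Fix $(s,z)$ and a minimizer $(\tau,r)$. The function $\Psi(s,\cdot,\tau,r)$ has a 1-Lipschitz gradient and touches the convex function $G(s,\cdot)$ from above at $z$. Hence $G(s,\cdot)$ is differentiable at $z$, with the same gradient, and

$$G(s,z')\le G(s,z)+\langle\nabla_zG(s,z),z'-z\rangle+\tfrac12\|z'-z\|^2\qquad\forall z'.$$

For a convex function, this inequality at all points is equivalent to the 1-Lipschitz continuity of the gradient [13, Theorem 2.1.5]. We have

$$v:=-\nabla_zG(s,z)=(0,(\sqrt n\,a_j,v_j)_j),\qquad a_j=\delta(\delta\tau_j-t_j),\qquad v_j=v(r_j,x_j).$$

Let $b_j$ and $\mu$ be as in Lemma 3.2, and put $\sigma=s-T^{-1}\sum_jc_j\tau_j$. Then

$$s/2\le\sigma\le s,\qquad\partial\Psi/\partial\tau_j=a_j-c_j\sigma.$$

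*Step 2: an untouched block.* We claim that

$$(t_j,x_j)=0\quad\Longrightarrow\quad0\le a_j\le c_j\sigma,\quad v_j=0. \tag{3.6}$$

Here $a_j=\tau_j/n$. If $\tau_j>0$, it can be decreased without leaving $s\Omega$, so $a_j\le c_j\sigma$. If $\tau_j=0$, this is obvious. Consequently $\tau_j\le ns$, and $(\tau_j,0)\in s\Omega$. By minimality and (C1), $F(r_j,0)\le F(0,0)=0$. Thus zero minimizes $F(r_j,\cdot)$, and $v_j=0$.

*Step 3: an unfinished block.* We claim that

$$s>0,\quad x_i\in X_{m-1}\quad\Longrightarrow\quad\mu>c_{i+1}\sigma. \tag{3.7}$$

Put $\bar a=c_i\sigma\in(0,s]$. We first show that

$$(a_i)_+^2+\frac{b_i^2}4\ge\Big(1-\frac1{16n}\Big)\bar a^2. \tag{3.8}$$

By (C2), $b_i\ge r_i$, so (3.8) holds if $r_i=2s$. If $r_i<2s$, we may increase $\tau_i$ by a small $h>0$ and $r_i$ by $s\psi((\tau_i+h)/s)-s\psi(\tau_i/s)$. Note that $\psi(\tau_i/s)\le r_i/s\le b_i/\bar a$. Minimality, (C2), and (3.5) yield

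$$0\le a_i-\bar a+\Gamma b_i\,\psi'_+(\tau_i/s)\le a_i-\bar a+\frac{b_i}{16}\Big(\frac{b_i}{\bar a}+\delta\Big).$$

By convexity of $a\mapsto a_+^2$,

$$(a_i)_+^2\ge\bar a^2+2\bar a(a_i-\bar a)\ge\bar a^2-\frac{b_i^2}8-\frac{\delta\bar ab_i}8\ge\Big(1-\frac1{16n}\Big)\bar a^2-\frac{3b_i^2}{16}.$$

This proves (3.8). Together with (3.4), it gives $(1+\frac3{2n})\mu\ge(1-\frac1{16n})\bar a$. Since $(1+\frac2n)(1-\frac1{16n})>1+\frac3{2n}$, claim (3.7) follows.

*Step 4: verification of (C1)–(C3).* Taking $\tau=r=0$ gives $G(s,0)\le Ts^2/2$. At $z=0$, (3.6) and Lemma 3.2(iii) give $\|P_{K'}v\|\le\sqrt2\,s$.

Let $z\in Z_{nm-1}$. By (3.7) with $i=n$, or trivially if $s=0$,

$$\|P_{K'}v\|\ge\mu\ge\sigma/8\ge s/16.$$

Since $s\Omega\subset(s+h)\Omega$ for $h\ge0$, the same $(\tau,r)$ is feasible for $s+h$. Hence

$$G(s+h,z)-G(s,z)\le T\sigma h+Th^2/2\le8T\|P_{K'}v\|h+Th^2/2.$$

Thus $F'(s,z)=G(16s,z)$ satisfies (C1) and (C2) with cost $128T=\Gamma'$.

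Finally, let $z\in Z_k$, $k=(i-1)m+l$, and $P_{K'}v\ne0$, so that $\mu>0$. For $j>i$ we have $b_j=0$ and $0\le a_j<\mu$. This follows from (3.6) and (3.7) if $s>0$, and from (3.6) alone if $s=0$. The quantities $a_j,b_j,\mu$ depend continuously on the vector being projected. By Lemma 3.2(ii), the blocks $j>i$ of the projection vanish on a neighborhood of $v$.

Consider block $i$. If $b_i>0$, then (C3) for the given chain and Lemma 3.2(i) yield $\hat x_i\in X_{l+1}$ on a neighborhood of $v$. If $b_i=0$, the inequality $b_i<\mu/n$ persists near $v$ and gives $\hat x_i=0$. In both cases the projection lies in $Z_{k+1}$, which proves (C3). □

**PROPOSITION 3.4.** *There is an absolute constant $C_0$ such that, for each integer $N\ge16$, some chain has length at least $N$ and cost at most $N\ell_0(N)$, where $\ell_0(t)=\exp(C_0(\ln\ln t)^2)$.*

*Proof.* Proposition 3.3 applied to (3.2) gives a chain of length 2. Let $N\ge3$ and $n=\lceil\sqrt N\rceil$. Suppose that some chain has length at least $n$ and cost at most $nq$, where $q\ge1$. Joining $n$ copies gives length at least $N$ and cost at most

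$$256\,n^2q\big(1+16\ln(1+2\sqrt n)\big)\le Nq\cdot A\ln N,$$

with an absolute constant $A$. The $j$th iterate of $N\mapsto\lceil\sqrt N\rceil$ is $\lceil N^{2^{-j}}\rceil$, which equals 2 for $j=\lceil\log_2\log_2N\rceil$. The final cost is therefore $O\big(N(A\ln N)^{\lceil\log_2\log_2N\rceil}\big)$. □

## 4. Properties of the auxiliary problem for the test family

Fix a chain of length $m$ and cost $\Gamma$, and an integer $J\ge1$. Put $s_j=100^{1-j}$. On $H=X^J\times\mathbb R^{J+1}$, with points $z=(x_1,\dots,x_J,\xi_1,\dots,\xi_{J+1})$, define

$$f_0(z)=\sum_{j=1}^JF(s_j,x_j)-\frac12\sum_{j=1}^{J+1}s_j\xi_j,$$

$$Q=\{z\mid x_j\in K,\ \xi_j\ge\|x_j\|+\xi_{j+1}\ (j\le J),\ \xi_{J+1}\ge0\}.$$

For a linear isometry $U:H\to E$, our test problem is

$$f(x)=f_0(U^*x),\qquad D=U(Q\cap B_R). \tag{4.1}$$

It belongs to $\mathcal P(1,R)$. We will show that a method cannot locate the coordinate $\xi_{J+1}$ within $Jm$ steps.

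For $k=(i-1)m+l$ with $1\le i\le J$ and $0\le l<m$, let $H_k$ consist of the points with $x_i\in X_l$ whose components $x_j,\xi_j$ vanish for $j>i$. Let $H_{Jm}=\{z\mid\xi_{J+1}=0\}$. These subspaces increase with $k$.

**LEMMA 4.1.** *If $k<Jm$ and $z\in H_k$, then $P_Q$ maps a neighborhood of $-\nabla f_0(z)$ into $H_{k+1}\setminus\{0\}$.*

*Proof.* Let $k=(i-1)m+l$. For $v=(v_1,\dots,v_J,g_1,\dots,g_{J+1})$, put $b_j=\|P_Kv_j\|$ and $b_{J+1}=0$. At $v=-\nabla f_0(z)$ we have $g_j=s_j/2$, $b_i\ge s_i$, and $b_j\le24s_j$ for $j>i$. Since $1/2>49/99$, all $v$ near this point satisfy

$$g_1>0,\qquad b_i>0,\qquad b_i-g_i>2\sum_{j>i}(b_j+|g_j|). \tag{4.2}$$

By (C3), we may also assume that $P_Kv_i\in X_{l+1}$.

Let $\hat z=P_Qv$. The unit vector of the coordinate $\xi_1$ belongs to $Q$ and $g_1>0$, so $\hat z\ne0$. By the observation after (3.1), $\hat x_i\in X_{l+1}$. For $j>i$, the numbers $\|\hat x_j\|$ and $\hat\xi_j$ lie in $[0,\hat\xi_{i+1}]$. It remains to show that $\hat\xi_{i+1}=0$.

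Suppose otherwise. Multiply all components with $j>i$ by $1-2h/\hat\xi_{i+1}$, decrease $\hat\xi_i$ by $h$, and add $hP_Kv_i/b_i$ to $\hat x_i$. For small $h>0$ the point stays in $Q$. By (3.1), the derivative of $\frac12\|\cdot\|^2-\langle v,\cdot\rangle$ along this path at $h=0$ is at most

$$2\sum_{j>i}(b_j+|g_j|)+(g_i-\hat\xi_i)+(\|\hat x_i\|-b_i).$$

This is negative by (4.2) and $\|\hat x_i\|\le\hat\xi_i$, a contradiction. □

Next we deal with the arbitrary regularizer. Identify $\mathbb R^n$ with a subspace of $E$, and let $U:H\to\mathbb R^n$ be a uniformly distributed isometry.

**LEMMA 4.2.** *Let (B1) hold and $\eta>0$. With probability tending to one as $n\to\infty$, $U$ has the following property. Whenever $u\in H$, $\varepsilon\ge0$, and $z$ minimizes $\langle u,\cdot\rangle+\varepsilon\varphi(U\cdot)$ over $Q\cap B_R$, there are $\lambda\ge0$ and $e\in H$ such that*

$$\lambda z=P_Q(-u+e),\qquad\|e\|\le\varepsilon\eta,\qquad\lambda\le\varepsilon L_\varphi(R)\ \text{ unless }\|z\|=R. \tag{4.3}$$

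*Proof.* The function $\bar\varphi(z)=\mathbb E\,\varphi(Uz)$ is convex and radial, and its gradient is $L_\varphi(R)$-Lipschitz on $B_R$. Therefore $\nabla\bar\varphi(z)=\mu(z)z$ on $B_R$, with $0\le\mu(z)\le L_\varphi(R)$.

By Lévy's inequality [11], a 1-Lipschitz function on the unit sphere of $\mathbb R^n$ differs from its mean by more than $t$ with probability at most $C_1e^{-c_1nt^2}$, where the constants are absolute. As $\varphi$ is Lipschitz on bounded sets, $\zeta(z)=\varphi(Uz)-\bar\varphi(z)$ tends to zero in probability for every fixed $z$. Moreover, $\nabla\zeta$ is $2L_\varphi$-Lipschitz. So for any unit vector $a$ and any $h>0$,

$$|\langle\nabla\zeta(z),a\rangle|\le|\zeta(z+ha)-\zeta(z)|/h+L_\varphi h.$$

Applying this to a basis of $H$ and a finite net of the ball $B_R\subset H$, we conclude that $\sup_{B_R}\|\nabla\zeta\|\le\eta$ with probability tending to one.

Let this inequality hold, and let $z$ be a minimizer. There is a multiplier $\nu\ge0$ of the ball constraint, vanishing unless $\|z\|=R$, such that

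$$-u-\varepsilon\nabla\zeta(z)-(\varepsilon\mu(z)+\nu)z$$

is orthogonal to $z$ and belongs to the polar cone of $Q$. This gives (4.3) with $e=-\varepsilon\nabla\zeta(z)$ and $\lambda=\varepsilon\mu(z)+\nu$. □

**PROPOSITION 4.3.** *Let (B1) hold, $N\le Jm$, and $\eta>0$. For every admissible $N$-step method there is an isometry $U$, with the property in Lemma 4.2, such that on problem (4.1)*

$$|\xi_{J+1}(U^*x^N)|\le\eta$$

*with probability at least $0.99$.*

*Proof.* By Lemma 4.1 and compactness, there is $\eta_0>0$ such that

$$k<N,\quad z\in H_k\cap B_M,\quad\|v+\nabla f_0(z)\|\le\eta_0\quad\Longrightarrow\quad P_Qv\in H_{k+1}\setminus\{0\}. \tag{4.4}$$

We may decrease $\eta$ so that $(1+M)\eta\le\eta_0$. Draw $U$ at random, independently of the seed.

Consider a modified run, in which the $k$th auxiliary problem is solved over $D\cap UH_{k+1}$ instead of $D$. Let $\mathcal F_k$ be generated by the seed, the restriction $U|_{H_k}$, and $U^*x^0,\dots,U^*x^{k-1}$. The modified answer at step $k$ is determined by $\varepsilon_k$, $U^*x^k$, and $U|_{H_{k+1}}$. The restrictions of $f$ and $D$ to a given subspace are determined by the action of $U^*$ on it, because

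$$x\in D\iff U^*x\in Q\cap B_R\ \text{ and }\ \|U^*x\|=\|x\|.$$

By induction, $x^k$ and $\varepsilon_k$ are $\mathcal F_k$-measurable.

Let $P$ be the orthogonal projection of $E$ onto $\mathbb R^n$, and let

$$W_k=UH_k+\operatorname{span}\{Px^0,\dots,Px^{k-1}\}.$$

Given $\mathcal F_k$, the law of $U$ is invariant under the orthogonal maps of $\mathbb R^n$ that fix $W_k$ pointwise. This holds for $k=0$. To pass from $k$ to $k+1$, first condition on $U^*x^k$, which preserves invariance under the subgroup that also fixes $Px^k$. Then condition on $U|_{H_{k+1}}$, which preserves invariance under the stabilizer of this restriction in that subgroup.

Let $e^k$ be the normalized component of $Px^k$ orthogonal to $W_k$, or zero if that component vanishes. Put $d=\dim H$. All unit vectors $e\in\mathbb R^n$ orthogonal to $W_k$ give the same conditional law of $U^*e$, and the sum of $\|U^*e\|^2$ over an orthonormal system is at most $d$. Hence

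$$\chi^2:=\sum_{k=0}^N\|U^*e^k\|^2\quad\text{satisfies}\quad\mathbb E\chi^2\le\frac{(N+1)d}{n-d-N}.$$

The nonzero $e^k$ are orthonormal, and $Px^k=Uh+w$ with $h\in H_k$ and $w\in\operatorname{span}\{e^0,\dots,e^k\}$. Therefore $\|U^*w\|\le\chi\|w\|$ and

$$M^2\ge\|(I-UU^*)w\|^2\ge(1-\chi^2)\|w\|^2.$$

If $\chi\le1/2$, it follows that $\operatorname{dist}(U^*x^k,H_k)\le2M\chi$. For large $n$, with probability at least $0.99$, $U$ thus has the property in Lemma 4.2 and

$$\operatorname{dist}(U^*x^k,H_k)\le\eta,\qquad k=0,\dots,N. \tag{4.5}$$

On this event, let $Uz$ be any solution of the true auxiliary problem at $(x^k,\varepsilon_k)$. Apply (4.3) with $u=\nabla f_0(U^*x^k)$. The vector $-u+e$ is within $(1+M)\eta$ of $-\nabla f_0(P_{H_k}U^*x^k)$. By (4.4), $\lambda z\in H_{k+1}\setminus\{0\}$, and so $z\in H_{k+1}$. The true and modified auxiliary problems therefore have the same solutions, and by induction the two runs coincide.

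By Fubini's theorem, for some fixed $U$ this event has probability at least $0.99$ with respect to the seed. Since $\xi_{J+1}$ vanishes on $H_N$, the assertion follows from (4.5). □

## 5. Lower bounds for convex optimization

For $t\ge16$, put

$$\ell(t)=\exp\big((C_0+28)(\ln\ln t)^2\big).$$

Then $\ell(t)\ge10^{12}\ell_0(t)$ and $\ell(t)=t^{o(1)}$.

In the proofs we may take $L=1$ and give $R$ any convenient value. Indeed, substituting $x=cx'$ and dividing $f$ and $\varphi$ by $Lc^2$ preserves (B1), admissibility, and the ratio $L/(\varepsilon L_\varphi(R))$.

**THEOREM 5.1.** *There is an absolute constant $\kappa_0$ with the following property. Let $\varphi$ satisfy (B1), let $L,R,\varepsilon>0$, and suppose that*

$$\kappa:=\frac L{\varepsilon L_\varphi(R)}\ge\kappa_0.$$

*Then for every $N\ge1$ and every admissible $N$-step method there is a problem in $\mathcal P(L,R)$ on which, with probability at least $0.99$,*

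$$\|x^N-x^\varepsilon\|\ge R\cdot100^{-2-N\ell(\kappa)/\kappa}. \tag{5.1}$$

*In particular, if the method attains $\|x^N-x^\varepsilon\|\le\rho\le10^{-8}R$ with probability greater than $0.01$ on every problem in $\mathcal P(L,R)$, then*

$$N\ge\frac{\kappa}{10\,\ell(\kappa)}\ln\frac R\rho. \tag{5.2}$$

*Proof.* Take $L=1$ and $R=25\kappa$. For large $\kappa$, Proposition 3.4 applied to $\lfloor\kappa/(10\ell_0(\kappa))\rfloor$ gives a chain with $m\ge\kappa/\ell(\kappa)$ and $\Gamma\le\kappa/10$. Let $J=\lceil N/m\rceil$ and $s=s_{J+1}=100^{-J}$. Apply Proposition 4.3 with $\eta=\min\{s/(6\varepsilon),\,sR/300\}$.

Write $x^\varepsilon=Uz$. By the optimality conditions, $x^\varepsilon=y^\varepsilon(x^\varepsilon)$. Hence (4.3) holds with $u=\nabla f_0(z)$ and $\|e\|\le s/6$. The $\xi_1$-component of $-u+e$ is positive, so its projection onto $Q$ is nonzero and $\lambda>0$. Monotonicity of $\nabla f_0$, (C1), and (3.1) give

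$$\lambda\|z\|^2=\langle-\nabla f_0(z)+e,z\rangle\le\langle-\nabla f_0(0)+e,z\rangle\le\Big(\frac{24.5}{0.99}+\|e\|\Big)\|z\|\le25\|z\|.$$

Thus $\lambda\le1/\kappa$ if $\|z\|=R$. By (4.3), the same is true if $\|z\|<R$.

Let $\tilde z$ minimize $f_0+\frac\lambda2\|\cdot\|^2$ over the larger cone $K^J\times\mathbb R^{J+1}$. This problem separates. Comparing each block with zero and using $\Gamma\lambda\le1/10$, we get

$$\tilde\xi_j=\frac{s_j}{2\lambda},\qquad\|\tilde x_j\|\le s_j\sqrt{\frac{2\Gamma}\lambda}\le\frac{0.45\,s_j}\lambda\le\tilde\xi_j-\tilde\xi_{j+1}.$$

So $\tilde z\in Q$, and it is also the minimizer over $Q$. By (4.3), $z$ minimizes $f_0+\frac\lambda2\|\cdot\|^2-\langle e,\cdot\rangle$ over $Q$. Strong convexity yields $\|z-\tilde z\|\le\|e\|/\lambda$, and therefore

$$\xi_{J+1}(z)\ge\frac s{3\lambda}\ge\frac{s\kappa}3=\frac{sR}{75}.$$

By Proposition 4.3, $\|x^N-x^\varepsilon\|\ge sR/75-sR/300=sR/100$ with probability at least $0.99$. This implies (5.1). Taking logarithms gives (5.2). □

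The next theorem concerns the initial problem. It applies to every bounded schedule of regularization parameters and every inner stopping rule.

**THEOREM 5.2.** *Let $\varphi$ satisfy (B1), let $L,R>0$, and let $N\ge16$. For every admissible $N$-step method there is a problem in $\mathcal P(L,R)$ on which, with probability at least $0.99$, the output $x^N$ is at distance at least $R/200$ from the set*

$$\Big\{x\in D\ \Big|\ f(x)-f^*\le\frac{LR^2}{N\,\ell(N)}\Big\}. \tag{5.3}$$

*Proof.* Take a chain with $m\ge N$ and $\Gamma\le N\ell_0(N)$. Let $J=1$, $L=1$, and $R=10^6\Gamma$. The tolerance in (5.3) is then at most $\Gamma$. Apply Proposition 4.3 with $\eta=0.002R$.

Put $\gamma=\frac12\sqrt{1+s_2^2}$ and $z^\circ=\frac R{2\gamma}(0,1,s_2)$. Then $z^\circ\in Q$, $\|z^\circ\|=R$, and $f^*\le f_0(z^\circ)\le\Gamma-\gamma R$. Since $F\ge0$, every $z\in B_R$ satisfies

$$f_0(z)\ge-\frac\gamma R\langle z,z^\circ\rangle\ge-\gamma R+\frac\gamma{2R}\|z-z^\circ\|^2.$$

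If $Uz$ belongs to (5.3), it follows that $\|z-z^\circ\|^2\le8\Gamma R=8\cdot10^{-6}R^2$. As $\xi_2(z^\circ)>0.0099R$, we obtain $\xi_2(z)\ge0.007R$. On the other hand, $|\xi_2(U^*x^N)|\le0.002R$ with probability at least $0.99$. □

We now compare these bounds with Proposition 2.2.

*Example 5.3 (strongly convex regularizers).* Fix any strongly convex $\varphi$ with Lipschitz gradient. For large $L/\varepsilon$, both $\kappa$ and $\bar\kappa$ are of order $L/\varepsilon$. The algorithm of [1] reaches accuracy $\rho$ in $O(\kappa\ln(\kappa R/\rho))$ iterations, which is within a factor $(\ln\kappa)^{O(\ln\ln\kappa)}$ of (5.2).

For (1.1), take $\varphi=\frac12\|\cdot\|^2$, a tolerance $\Delta\le LR^2$, $\varepsilon=\Delta/R^2$, and $\rho=R$. The same algorithm then gives $f(x^i)-f^*\le\Delta$ after $O\big(\frac{LR^2}\Delta\ln\frac{2LR^2}\Delta\big)$ iterations. So the exponent of $N$ in Theorem 5.2 is exact.

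*Example 5.4 (power moduli).* For $p>2$, let

$$\varphi(x)=\int_0^{\|x\|}\min\{t^{p-1},t\}\,dt.$$

Along any line, its second derivative lies between $\min\{\|x\|^{p-2},1\}$ and $p-1$ almost everywhere. On a segment of length $t$, we have $\|x\|\ge t/8$ outside a piece of length at most $t/4$. Integration gives (B1) with $\theta(t)=c_p\min\{t^{p-1},t\}$. Also $L_\varphi(R)=(p-1)R^{p-2}$ for $R\le1$.

Consider $\mathcal P(1,1)$ with $\varepsilon=1$. Apply (5.2) to the subclass $\mathcal P(1,10^8\rho)$, and Proposition 2.2 to the whole class. The least number of steps in which an admissible method can guarantee $\|x^N-x^\varepsilon\|\le\rho$ is then

$$\rho^{-(p-2)+o(1)}\qquad(\rho\to0).$$

Iteration (2.1) with exact search attains this exponent.

*Remark 5.5.* Quadratic cost functions could not give Theorem 5.2. For $\varphi=\frac12\|\cdot\|^2$, the dual averaging form of the accelerated gradient method [16] has error $O(LR^2/N^2)$. It uses only convex combinations and minimizers over $D$ of $\sum_ia_i\langle\nabla f(x^i),\cdot\rangle+L\varphi$, with $a_i>0$. If $f$ is quadratic, such a minimizer equals $y^{L/A}(\sum_ia_ix^i/A)$, where $A=\sum_ia_i$.

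Nor does the difficulty come from a weak subproblem. Each set (4.1) is the intersection of a cone with a ball about its vertex, so one linear minimization in a freely chosen direction yields a projection onto it. With that freedom, the rate $O(LR^2/N^2)$ is available even from linear minimization alone.

## 6. Conclusions

We have determined the exponents in the complexity of admissible methods built on the auxiliary problem (1.3). For strongly convex regularizers, the Armijo algorithm of [1] is optimal in this class up to a factor $(\ln\kappa)^{O(\ln\ln\kappa)}$, and no fixed regularizer satisfying (B1) improves the exponent for the initial problem. A bounded method with a better worst-case exponent must obtain further information, for example by moving the center of $\varphi$ or by solving (1.3) for averaged gradients. We do not know whether the factor $\ell$ can be removed.

## References

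[1] M. S. S. Ali, *Descent methods for convex optimization problems in Banach spaces*, Int. J. Math. Math. Sci. (2005), no. 15, 2347–2357.

[2] F. Bach, *Duality between subgradient and conditional gradient methods*, SIAM J. Optim. **25** (2015), 115–129.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. **184** (2020), 71–120.

[4] L. Chen and Z. Xu, *Acceleration of generalized conditional gradient methods*, arXiv:2610.25473, 2026.

[5] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, *Optimal complexity and certification of Bregman first-order methods*, Math. Program. **194** (2022), 41–83.

[6] S. Ghadimi, *Conditional gradient type methods for composite nonlinear and stochastic optimization*, Math. Program. **173** (2019), 431–464.

[7] B. Grimmer and N. Liu, *Lower bounds for linear minimization oracle methods optimizing over strongly convex sets*, arXiv:2602.22608, 2026.

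[8] M. Ito, Z. Lu, and C. He, *A parameter-free conditional gradient method for composite minimization under Hölder condition*, J. Mach. Learn. Res. **24** (2023).

[9] M. Jaggi, *Revisiting Frank–Wolfe: projection-free sparse convex optimization*, Proc. 30th International Conference on Machine Learning, 2013, 427–435.

[10] G. Lan, *The complexity of large-scale convex programming under a linear optimization oracle*, arXiv:1309.5550, 2013.

[11] V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces*, Lecture Notes in Mathematics, vol. 1200, Springer, Berlin, 1986.

[12] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[13] Yu. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, 2004.

[14] M. Patriksson, *Cost approximation: a unified framework of descent algorithms for nonlinear programs*, SIAM J. Optim. **8** (1998), 561–582.

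[15] S. Pokutta, *Smoothness of the feasible set does not accelerate linear-oracle methods*, arXiv:2611.39621, 2026.

[16] P. Tseng, *Approximation accuracy, gradient methods, and error bound for structured convex optimization*, Math. Program. **125** (2010), 263–295.

[17] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems **29**, 2016.
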